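# Unrestricted Inertia in the Relaxed Forward–Backward–Forward Method: A Characterization of Convex Quadratics in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask when the inertial relaxed forward–backward–forward method with self-adaptive step-sizes needs no condition linking its parameters. We minimize $f+g$ on a Hilbert space, where $f$ is convex with Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and a minimizer exists. First, for quadratic $f$, we prove weak convergence for every inertia $\alpha\in[0,1)$, relaxation $\theta\in(0,1]$, step-size factor $\mu\in(0,1)$ and initial step-size $\lambda_0>0$. With Nesterov's inertia, the objective error is $O(1/n^2)$. Second, we show that in dimension at least two no other $f$ has this convergence property. For every non-quadratic $f$ there is $c>0$ such that, if $\lambda_0$ is small and $1-\alpha+\theta\le c\lambda_0\sqrt\theta$, some smooth strongly convex $g$ produces a non-convergent orbit. Third, we give a non-quadratic example of failure with $\theta=1$. Finally, we apply the first result to signal recovery and image deblurring.

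**Keywords** Forward–backward–forward method · Inertial method · Self-adaptive step-size · Least squares · Convergence rate

**Mathematics Subject Classification** 65K15 · 90C25 · 47H05

## 1 Introduction

Let $\mathscr H$ be a real Hilbert space. Throughout, $f:\mathscr H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $g:\mathscr H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We study the problem

$$\min_{x\in\mathscr H}F(x):=f(x)+g(x),\tag{OP}$$

whose solution set $S$ is assumed to be nonempty. It is the variational inclusion $0\in(\mathscr A+\mathscr B)(x)$ with $\mathscr A=\partial g$ and $\mathscr B=\nabla f$.

For monotone inclusions with Lipschitz $\mathscr B$, Cholamjiak, Hieu and Cho [7] combined Tseng's method [18] with relaxation, inertia [1] and a step-size rule of the type in [19]. For the problem (OP), their *inertial relaxed forward–backward splitting method* starts from $x_{-1},x_0\in\mathscr H$ and $\lambda_0>0$ and computes

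$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\
x_{n+1}=(1-\theta)w_n+\theta y_n+\theta\lambda_n(\nabla f(w_n)-\nabla f(y_n)),\\
\lambda_{n+1}=\min\left\{\lambda_n,\dfrac{\mu\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|}\right\}.
\end{cases}\tag{IRFBSM}$$

Here $\theta\in(0,1]$, $\mu\in(0,1)$, and a quotient with zero denominator is read as $+\infty$. Weak convergence is proved in [7, Theorem 3] for $\alpha_n\equiv\alpha\in[0,1)$ under the condition

$$\frac{\theta(1-\mu^2)}{(2-\theta+\mu\theta)^2}+\frac{1-\theta}{\theta}>\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.\tag{1}$$

Boţ, Sedlmayer and Vuong [6] need only

$$\theta(1+\mu)<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.\tag{2}$$

For a constant step-size $\mu/L$, the results of Maulén, Roldán and Vega [12] replace $1+\mu$ by $1+\mu^2$ in (2). All these conditions force $\alpha<1/3$ when $\theta=1$, and $\theta=O((1-\alpha)^2)$ as $\alpha\to1$. The analysis of a related method for nonconvex minimization [4] also restricts the inertia.

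However, the signal recovery experiment in [7, Sect. 5] uses $(\theta,\mu,\alpha)=(1,0.9,0.1)$. These values violate all three conditions, and the method performs well. This leads to our question:

*For which functions $f$ does the method (IRFBSM) converge for every $g$, with no condition linking $\alpha$, $\theta$, $\mu$ and $\lambda_0$?*

We prove that, if $\dim\mathscr H\ge2$, these are exactly the quadratic functions.

The positive half is related to the forward–backward envelope of Patrinos and Bemporad [14]. By their gradient formula, Tseng's step is a gradient step on this envelope when $f$ is quadratic, and the envelope is convex for step-sizes below $1/L$. For a *fixed* step-size in that range, one can therefore appeal to the theory of Nesterov's method [13], as was done for Douglas–Rachford splitting in [15]. The self-adaptive rule does not guarantee such a step-size. Its limit can exceed $1/L$, and then the envelope is nonconvex and unbounded below. We handle this with an energy that treats the convex and concave spectral directions at different time indices. We also obtain the rate $O(1/n^2)$, which other linesearch-free methods attain for general $f$ [11].

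For the negative half, the closest precedents are the cycles of the heavy-ball method in [8,10], which occur on specially built functions. We also use convex interpolation, but our function $f$ is prescribed and only $g$ is constructed. Thus *every* departure from a quadratic can cause failure.

Section 2 collects two lemmas. Section 3 treats quadratic functions, Sect. 4 treats all other functions, and Sect. 5 returns to the applications in [7].

## 2 Preliminaries

We call $f$ *quadratic* if $\nabla f$ is affine. In that case $\nabla f(x)=Qx-b$ with $Q$ bounded, self-adjoint and positive semidefinite. We write $\operatorname{Lip}$ for the Lipschitz constant of a curve and $\oint$ for $\int_0^{2\pi}dt$. Standard facts on subdifferentials and Moreau envelopes can be found in [2].

For the method (IRFBSM), set

$$d_n=w_n-y_n,\qquad v_n=d_n-\lambda_n(\nabla f(w_n)-\nabla f(y_n)),\qquad\rho=\frac{1-\mu}{2}.$$

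The first lemma is essentially contained in [7].

**Lemma 1** *The following hold:*

1. $x_{n+1}=w_n-\theta v_n$ *and* $v_n\in\lambda_n\partial F(y_n)$*;*
2. $\{\lambda_n\}$ *is non-increasing with limit* $\lambda>0$*, and it is constant if* $\lambda_0L\le\mu$*;*
3. $\langle v_n,d_n\rangle\ge\rho\|d_n\|^2$ *for all large* $n$*.*

*Proof* The definition of $y_n$ gives $d_n-\lambda_n\nabla f(w_n)\in\lambda_n\partial g(y_n)$, and item 1 follows. Each quotient in the step-size rule is at least $\mu/L$, which gives item 2. Finally, $\|d_n-v_n\|\le\mu(\lambda_n/\lambda_{n+1})\|d_n\|$ and $\lambda_n/\lambda_{n+1}\to1$. □

For orthonormal $e_1,e_2\in\mathscr H$, put $\omega(t)=e_1\cos t+e_2\sin t$. The next lemma adapts the interpolation constructions of [16,17] to closed curves.

**Lemma 2** *Let $Y,U:\mathbb R\to\mathscr H$ be $2\pi$-periodic and, for some $\varrho>0$, let*

$$\operatorname{Lip}(Y-\varrho\omega)<\varrho/6,\qquad\operatorname{Lip}(U-\varrho\omega)<\varrho/6.\tag{3}$$

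*If $\oint\langle U,Y'\rangle=0$, then there is a strongly convex function $G$ with Lipschitz gradient such that $\nabla G(Y(t))=U(t)$ for all $t$.*

*Proof* For small $\varepsilon>0$, the curves $\tilde U=U-\varepsilon Y$ and $\tilde Y=Y-\varepsilon\tilde U$ satisfy the same hypotheses. Hence $\psi(t)=\int_0^t\langle\tilde U,\tilde Y'\rangle$ is $2\pi$-periodic. For $|t-s|\le\pi$, the bounds (3) give

$$\begin{aligned}
\psi(t)-\psi(s)-\langle\tilde U(s),\tilde Y(t)-\tilde Y(s)\rangle&=\int_s^t\langle\tilde U(\tau)-\tilde U(s),\tilde Y'(\tau)\rangle\,d\tau\\
&\ge\varrho^2\Big(1-\cos(t-s)-\tfrac{13}{72}(t-s)^2\Big)\ge0,
\end{aligned}$$

because $1-\cos\tau\ge2\tau^2/\pi^2$ on $[-\pi,\pi]$. Thus the continuous convex function

$$G_0(x)=\max_s\{\psi(s)+\langle\tilde U(s),x-\tilde Y(s)\rangle\}$$

satisfies $\tilde U(t)\in\partial G_0(\tilde Y(t))$. Since $Y=\tilde Y+\varepsilon\tilde U$, the Moreau envelope $G_1$ of $G_0$ with parameter $\varepsilon$ satisfies $\nabla G_1(Y(t))=\tilde U(t)$. Take $G=G_1+\frac\varepsilon2\|\cdot\|^2$. □

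## 3 Convergence for Quadratic Functions

In this section, we remove the condition (1) when $f$ is quadratic. We cannot assume that $\lambda L\le1$. For instance, take $f(\xi_1,\xi_2)=\frac12(\xi_1^2+L\xi_2^2)$, $g=0$, $x_{-1}=x_0=(1,0)$ and $\lambda_0=\mu$. Then $\lambda_n\equiv\mu$, however large $L$ is.

**Theorem 1** *Suppose that $f$ is quadratic. Let $\theta\in(0,1]$, $\mu\in(0,1)$, $\lambda_0>0$ and $x_{-1},x_0\in\mathscr H$ be arbitrary, and let either*

(a) $\alpha_n\equiv\alpha\in[0,1)$*, or*

(b) $\alpha_n=n/(n+a)$ *with* $a\ge3$*.*

*Then the sequence $\{x_n\}$ generated by the method (IRFBSM) converges weakly to a point of $S$. In the case* (b)*, moreover,*

$$F(y_n)-\min F=O(1/n^2),\qquad\sum_n n^2\operatorname{dist}(0,\partial F(y_n))^2<+\infty.$$

*Proof* The case $\alpha=0$ is covered by [7, Theorem 1], so we exclude it. Put $t_n=1/(1-\alpha)$ in the case (a) and $t_n=(n+a)/(a-1)$ in the case (b). In both cases,

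$$t_n\ge1,\quad\alpha_nt_n=t_{n-1}-1,\quad t_n(t_n-1)\le t_{n-1}^2,\quad\gamma_n:=\frac{t_n-1}{t_{n-1}}\to\gamma\in(0,1].$$

Fix $p\in S$. After a translation and the addition of a constant, we may assume that $p=0$ and $F(0)=0$. Let $M_n=I-\lambda_nQ$, so that $v_n=M_nd_n$. As in the analysis of FISTA [3], we use weighted variables:

$$\begin{gathered}
\Phi_n=\lambda_nt_n^2F(y_n),\qquad D_n=t_nd_n,\qquad\eta_n=t_ny_n-(t_n-1)y_{n-1},\\
z_n=t_nx_{n+1}-(t_n-1)x_n,\qquad\delta_n=z_n-z_{n-1}.
\end{gathered}$$

The argument consists of five claims.

**Claim 1** *For $n\ge1$, we have*

$$\delta_n=-\theta M_nD_n,\qquad\eta_n+D_n=z_{n-1}+\gamma_n(D_{n-1}+\delta_{n-1}),\tag{4}$$

$$\Phi_n-\Phi_{n-1}\le R_n:=\langle M_nD_n,\eta_n\rangle-\frac{\lambda_n}{2}\langle Q\eta_n,\eta_n\rangle.\tag{5}$$

*Proof of Claim 1.* From $\alpha_nt_n=t_{n-1}-1$ we get $z_{n-1}=t_nw_n-(t_n-1)x_n$. Hence $\delta_n=t_n(x_{n+1}-w_n)=-\theta M_nD_n$ and

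$$\eta_n+D_n=z_{n-1}+(t_n-1)(x_n-y_{n-1}).$$

Since $t_{n-1}(x_n-y_{n-1})=D_{n-1}+\delta_{n-1}$, this proves (4).

The subgradient inequality for $g$ and the exact expansion of $f$ give, for all $\xi\in\mathscr H$,

$$\lambda_nF(\xi)\ge\lambda_nF(y_n)+\langle v_n,\xi-y_n\rangle+\frac{\lambda_n}{2}\langle Q(\xi-y_n),\xi-y_n\rangle.$$

Take $\xi=(1-1/t_n)y_{n-1}$, so that $t_n(\xi-y_n)=-\eta_n$ and $F(\xi)\le(1-1/t_n)F(y_{n-1})$. Multiplying by $t_n^2$ and using $\lambda_nt_n(t_n-1)\le\lambda_{n-1}t_{n-1}^2$, we obtain (5).

Now let $M=I-\lambda Q$ and $q(x)=\langle Mx,x\rangle$. Let $\mathscr H^+$ and $\mathscr H^-$ be the spectral subspaces of $M$ for $[0,1]$ and $(-\infty,0)$. Superscripts $\pm$ denote components in these subspaces. Both subspaces reduce $Q$, so $R_n=R_n^++R_n^-$, where $R_n^\pm$ is the expression in (5) evaluated at $D_n^\pm,\eta_n^\pm$. Set

$$\Omega_n=\|D_n\|^2+\|D_{n-1}\|^2+\|\eta_n^-\|^2.$$

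We write $o(\Omega_n)$ for a term bounded in absolute value by $\epsilon_n\Omega_n$ with $\epsilon_n\to0$. By (4), the vectors $\delta_n$, $\delta_{n-1}$ and $z_{n-1}^-$ have norms $O(\Omega_n^{1/2})$.

**Claim 2** *We have*

$$R_n^+\le\frac{\gamma^2}{2}q(D_{n-1}^+)-\frac12q(D_n^+)-\frac{1}{2\theta}\Big(\|z_n^+\|^2-\|z_{n-1}^+\|^2+\gamma^2\|\delta_{n-1}^+\|^2\Big)+o(\Omega_n).$$

*Proof of Claim 2.* We omit the superscript $+$. Discard the non-positive last term in (5) and use (4):

$$R_n^+\le-\frac1\theta\langle\delta_n,z_{n-1}+\gamma_n\delta_{n-1}\rangle+\langle M_nD_n,\gamma_nD_{n-1}-D_n\rangle.$$

Replacing $\gamma_n,M_n$ by $\gamma,M$ on the right costs $o(\Omega_n)$, since the term containing $z_{n-1}$ is unchanged. Next,

$$\langle MD_n,\gamma D_{n-1}-D_n\rangle=\frac{\gamma^2}{2}q(D_{n-1})-\frac12q(D_n)-\frac12q(D_n-\gamma D_{n-1}).$$

On $\mathscr H^+$ we have $q(x)\ge\|Mx\|^2\ge\theta\|Mx\|^2$. Thus (4) gives

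$$q(D_n-\gamma D_{n-1})\ge\frac1\theta\|\delta_n-\gamma\delta_{n-1}\|^2+o(\Omega_n).$$

The terms in $\langle\delta_n,\delta_{n-1}\rangle$ now cancel. The claim follows from $2\langle\delta_n,z_{n-1}\rangle+\|\delta_n\|^2=\|z_n\|^2-\|z_{n-1}\|^2$.

**Claim 3** *We have*

$$\begin{aligned}
R_n^-\le{}&\frac{\gamma^2}{2}q(D_{n-1}^-)-\frac12q(D_n^-)-\frac12\|\eta_n^-\|^2\\
&-\frac{1}{2\theta}\Big(\gamma\|z_{n-1}^-\|^2-\gamma\|z_{n-2}^-\|^2+\gamma^2\|\delta_{n-1}^-\|^2\Big)+o(\Omega_n).
\end{aligned}$$

*Proof of Claim 3.* We omit the superscript $-$. Every vector below is $O(\Omega_n^{1/2})$, so $\lambda_n$, $\lambda_{n-1}$ and $\gamma_n$ may be replaced by their limits at the cost $o(\Omega_n)$. Since $\lambda Q=I-M$,

$$R_n^-=\frac12q(\eta_n+D_n)-\frac12q(D_n)-\frac12\|\eta_n\|^2+o(\Omega_n).$$

Put $b_n=z_{n-1}+\gamma\delta_{n-1}$. From (4) and $q(b_n)\le0$, we get

$$\begin{aligned}
\frac12q(\eta_n+D_n)&=\frac12q(\gamma D_{n-1}+b_n)+o(\Omega_n)\\
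&\le\frac{\gamma^2}{2}q(D_{n-1})-\frac\gamma\theta\langle\delta_{n-1},b_n\rangle+o(\Omega_n).
\end{aligned}$$

The claim follows because

$$2\langle\delta_{n-1},b_n\rangle=\|z_{n-1}\|^2-\|z_{n-2}\|^2+(1+2\gamma)\|\delta_{n-1}\|^2.$$

**Claim 4** *We have $\sum_n\|D_n\|^2<+\infty$, and $\Phi_n+\frac1{2\theta}\|z_n\|^2$ has a finite limit.*

*Proof of Claim 4.* Since $M\succeq M_n$, Lemma 1 gives, for large $n$,

$$q(D_n)\ge\rho\|D_n\|^2,\qquad\|\delta_n\|\ge\theta\rho\|D_n\|.\tag{6}$$

Thus the step-size rule makes $q$ non-negative at the vectors $D_n$, although $q$ may be indefinite. Define

$$E_n=\Phi_n+\frac12q(D_n)+\frac1{2\theta}\Big(\|z_n^+\|^2+\gamma\|z_{n-1}^-\|^2\Big),\qquad\sigma=\frac{\theta\gamma^2\rho^2}{8}.$$

Adding Claims 2 and 3, and using (5), (6) and $\gamma\le1$, we obtain

$$E_n\le E_{n-1}-4\sigma\|D_{n-1}\|^2-\frac12\|\eta_n^-\|^2+o(\Omega_n).$$

Let $\tilde E_n=E_n-2\sigma\|D_n\|^2$. For large $n$, we have $\tilde E_n\ge0$ by (6), and

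$$\tilde E_n\le\tilde E_{n-1}-2\sigma\Omega_n+o(\Omega_n)\le\tilde E_{n-1}-\sigma\Omega_n.$$

Hence $\{\tilde E_n\}$ converges and $\sum_n\Omega_n<+\infty$. In particular, $D_n\to0$ and $z_n^-\to0$, which proves the claim.

The two estimates in the case (b) follow, since $\{\Phi_n\}$ is bounded, $\lambda_n\ge\lambda>0$ and $t_n\|v_n\|\le\|M_n\|\|D_n\|$.

**Claim 5** *The sequence $\{x_n\}$ converges weakly to a point of $S$.*

*Proof of Claim 5.* We follow the argument of [5,9]. Return to the original coordinates, in which $\Phi_n=\lambda_nt_n^2(F(y_n)-\min F)$ and

$$x_{n+1}=(1-1/t_n)x_n+z_n/t_n.\tag{7}$$

By Claim 4, $\Phi_n+\frac1{2\theta}\|z_n-p\|^2$ converges for every $p\in S$. Thus $\{z_n\}$ is bounded, and $\langle z_n,p-p'\rangle$ converges for all $p,p'\in S$. By (7) and $\sum_n1/t_n=+\infty$, the sequence $\{x_n\}$ has the same two properties.

Moreover, $x_{n+1}-y_n\to0$ and $\partial F(y_n)\ni v_n/\lambda_n\to0$. Hence every weak cluster point of $\{x_n\}$ lies in $S$. If $p,p'$ are two such points, then $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, and so $p=p'$. □

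The constant in the rate $O(1/n^2)$ depends on the data and on the initial phase of the step-size rule. We do not estimate it.

## 4 Non-convergence for Non-quadratic Functions

In this section, $\alpha_n\equiv\alpha\in[0,1)$. For given $f,\theta,\mu,\alpha,\lambda_0$, we say that the method (IRFBSM) *fails* if there are a strongly convex $g$ with Lipschitz gradient and starting points for which $\{x_n\}$ is bounded, does not converge weakly, and $\inf_n\|\nabla F(y_n)\|>0$.

We look for an orbit on a closed curve. Given $h>0$ and a smooth $2\pi$-periodic curve $X$ in an affine plane of $\mathscr H$, define

$$W(t)=X(t)+\alpha(X(t)-X(t-h)),\qquad V(t)=\frac{W(t)-X(t+h)}{\theta}.\tag{8}$$

Equivalently,

$$\theta V(t)=-\big(X(t+h)-2X(t)+X(t-h)\big)-(1-\alpha)\big(X(t)-X(t-h)\big).\tag{9}$$

**Lemma 3** *Let $\lambda_0L\le\mu$, and let $Y$ be a $2\pi$-periodic curve with*

$$Y-\lambda_0\nabla f(Y)=W-\lambda_0\nabla f(W)-V.\tag{10}$$

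*Suppose that $Y$ and $U=V-\lambda_0\nabla f(Y)$ satisfy* (3)*, that $V$ never vanishes, and that $\oint\langle Y,V'\rangle=0$. Then the method fails.*

*Proof* Since $\oint\langle\nabla f(Y),Y'\rangle=0$, integration by parts gives $\oint\langle U,Y'\rangle=0$. Take $G$ from Lemma 2 and set $g=G/\lambda_0$. By (10),

$$Y+\lambda_0\nabla g(Y)=W-\lambda_0\nabla f(W).$$

Start from $x_{-1}=X(-h)$ and $x_0=X(0)$. Lemma 1 gives $\lambda_n\equiv\lambda_0$, and induction gives

$$x_n=X(nh),\quad w_n=W(nh),\quad y_n=Y(nh),\quad v_n=V(nh)=\lambda_0\nabla F(y_n).$$

Thus $\inf_n\|v_n\|>0$. The iterates lie in a plane, so weak convergence would imply $\theta v_n=w_n-x_{n+1}\to0$, which is impossible. □

**Theorem 2** *Suppose that $\dim\mathscr H\ge2$ and $f$ is not quadratic. Then there is $c>0$, depending only on $f$, such that the method (IRFBSM) fails whenever*

$$\lambda_0\le\min\{c,\mu/L\}\qquad\text{and}\qquad1-\alpha+\theta\le c\lambda_0\sqrt\theta.$$

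*Proof* For a smooth $2\pi$-periodic curve $X$, define

$$\mathscr J_f(X)=\oint\big\langle\nabla f(X)-\nabla f(X+\tfrac12X''),X'''\big\rangle.$$

We first show that this functional changes sign on a family of nearly circular curves.

**Claim 1** *There are an affine plane $\Pi$, an orthonormal basis $e_1,e_2$ of its direction space, a number $r>0$ and curves*

$$X_s=a_s+r(\omega+sP)\subset\Pi,\qquad s\in[-1,1],$$

*such that $\mathscr J_f(X_1)\mathscr J_f(X_{-1})<0$. Here $a_s$ is affine in $s$, and $P(t)=u\sin2t+\bar u\cos2t$ with $\|u\|+\|\bar u\|\le1/100$.*

*Proof of Claim 1.* If $f$ were a polynomial of degree at most two on every affine plane, then $t\mapsto\langle\nabla f(x+t\xi),\xi'\rangle$ would be affine for all $x,\xi,\xi'$. This would make $\nabla f$ affine. So there is a plane $\Pi$ on which $f$ is not such a polynomial. For curves in $\Pi$, the functional $\mathscr J_f$ depends only on $f|_\Pi$.

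Convolve $f|_\Pi$ with a smooth probability density of small compact support. Polynomials of degree at most two are closed under locally uniform limits, so we can arrange that the resulting smooth function $\tilde f$ is not one of them. Choose $a\in\Pi$ where its third derivative $T$ is nonzero. A direct integration gives

$$\beta:=\oint T[\omega,\omega,P']=\pi\big(T[e_1,e_1,u]-T[e_2,e_2,u]\big)-2\pi T[e_1,e_2,\bar u].$$

If $\beta$ vanished for all $u,\bar u$ in the direction space, then $T_{112}=T_{122}=0$ and hence $T_{111}=T_{222}=0$. Thus we can choose $u,\bar u$ of the required size with $\beta\ne0$.

For $X=a+r(\omega+sP)$, we have

$$X+\tfrac12X''=a+r(\tfrac12\omega-sP),\qquad X'''=-r(\omega'+4sP').$$

Expand $\nabla\tilde f$ at $a$. The constant term cancels, and the linear term contributes a multiple of $\oint\langle\nabla^2\tilde f(a)X'',X'''\rangle=0$. In the quadratic term, only products with frequencies $1,1,2$ have nonzero mean. Since $2\oint T[\omega,\omega',P]=-\beta$, for $\xi=k_1\omega+k_2sP$ we get

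$$-\oint T[\xi,\xi,\omega'+4sP']=(k_1k_2-4k_1^2)\,s\beta.$$

Using this with $(k_1,k_2)=(1,1)$ and $(\frac12,-1)$, we obtain

$$\mathscr J_{\tilde f}(X)=-\tfrac34s\beta r^3+O(r^4).$$

Fix $r$ so small that the values for $s=1$ and $s=-1$ have opposite signs. Each value is an average of $\mathscr J_f$ over translates of the corresponding curve in $\Pi$. So a translate of each curve gives $\mathscr J_f$ the same sign as that value. Let $a_1,a_{-1}$ be the centers of these translates, and interpolate affinely.

**Claim 2** *If $c$ is small enough, then Lemma 3 applies to $X_s$ for some $s\in[-1,1]$.*

*Proof of Claim 2.* Put

$$h=\sqrt{\theta/2},\qquad\kappa=\frac{1-\alpha+\theta}{\sqrt\theta},$$

so that $h\le\kappa\le c\lambda_0$ and $\lambda_0\le c$. Assume $c\le\min\{1,1/(2L)\}$. The constants in the estimates below depend only on $f$ and the family from Claim 1, and they are uniform in $s$.

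Define $W,V$ by (8) with $X=X_s$. From (8) and (9), in the $C^1$ norm,

$$W=X_s+O(\kappa),\qquad V=-\tfrac12X_s''+O(\kappa)=r(\tfrac12\omega+2sP)+O(\kappa).\tag{11}$$

In particular, $V$ never vanishes if $c$ is small.

The map $I-\lambda_0\nabla f$ is bijective with a $2$-Lipschitz inverse. Hence (10) defines a periodic curve $Y$, which is continuous in $(s,t)$ and uniformly Lipschitz in $t$. Moreover,

$$Y=W-V-\lambda_0(\nabla f(W)-\nabla f(Y)).\tag{12}$$

The last term in (12) has supremum norm and Lipschitz constant $O(\lambda_0)$, and $\operatorname{Lip}(U-V)=O(\lambda_0)$. Since $\operatorname{Lip}(P)\le1/50$, we obtain

$$\operatorname{Lip}(Y-\tfrac r2\omega)\le\frac r{50}+O(c),\qquad\operatorname{Lip}(U-\tfrac r2\omega)\le\frac r{25}+O(c).$$

Thus (3) holds with $\varrho=r/2$ if $c$ is small.

Finally, $\oint\langle V,V'\rangle=0$ and $\oint\langle X_s,X_s'''\rangle=0$. So (11) and (12) give

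$$\oint\langle Y,V'\rangle=\frac{\lambda_0}{2}\mathscr J_f(X_s)+O(\kappa+\lambda_0^2)=\frac{\lambda_0}{2}\big(\mathscr J_f(X_s)+O(c)\big).$$

The left side is continuous in $s$. For small $c$, it has opposite signs at $s=\pm1$ by Claim 1, and therefore vanishes for some $s$. □

Theorems 1 and 2 answer our question.

**Corollary 1** *Let $\dim\mathscr H\ge2$ and fix $\mu\in(0,1)$. The following are equivalent:*

1. $f$ *is quadratic;*
2. *for every $g$ with $S\ne\emptyset$, all $\alpha\in[0,1)$, $\theta\in(0,1]$, $\lambda_0>0$ and all starting points, the method (IRFBSM) converges weakly to a point of $S$.*

The scale $1-\alpha\asymp\sqrt\theta$ in the condition (1) is therefore of the right order for each individual non-quadratic function, at small step-sizes.

**Corollary 2** *In the setting of Theorem 2, let $\lambda_0\le\min\{c,\mu/L\}$ and $\theta\le\min\{1/2,(c\lambda_0/2)^2\}$. If $1-\alpha\ge2\sqrt\theta$, the method converges weakly for every $g$ with $S\neq\emptyset$. If $1-\alpha\le\frac12c\lambda_0\sqrt\theta$, it fails.*

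*Proof* In the first case, $(1-\theta)/\theta\ge2/(1-\alpha)^2$, so (1) holds and [7, Theorem 3] applies. The second case is covered by Theorem 2. □

Theorem 2 uses small relaxation parameters. The next result shows that Theorem 1 does not extend to all $f$ even when $\theta=1$.

**Theorem 3** *Let $\mathscr H=\mathbb R^2$, and let $f$ be half the squared distance to the closed unit disc, so that $L=1$. There is $\varepsilon_0>0$ such that the method (IRFBSM) fails whenever*

$$\theta=1,\qquad1-\varepsilon_0\le\alpha<1,\qquad1-\varepsilon_0\le\lambda_0\le\mu<1.$$

*Proof* For small $\varepsilon>0$ and $s\in[-1,1]$, let $X_s(t)=R(t)\,\omega(\phi(t))$, where

$$R=(1+\varepsilon\cos t)^{-1/3},\qquad R^2\phi'=\Lambda:=k_s(1+s\varepsilon\sin t)^{1/2},\qquad\phi(0)=0,$$

and $k_s>0$ is chosen so that $\phi(2\pi)=2\pi$. These curves are $2\pi$-periodic, depend continuously on $s$, and equal $\omega+O(\varepsilon)$ in the $C^3$ norm. We have $(X_s/\|X_s\|)'=\phi'\omega'(\phi)$ and $\langle X_s'',\omega'(\phi)\rangle=\Lambda'/R$. Integration by parts gives

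$$\oint\Big\langle\frac{X_s}{\|X_s\|},X_s'''\Big\rangle=-\oint R^{-3}\Lambda\Lambda'=-\frac\pi2k_s^2\varepsilon^2s.\tag{13}$$

Let $h>0$ be small, put $\varepsilon_0=h^3$, and apply (8) to $X=X_s/(2h^2)$. In the $C^1$ norm, we have $2h^2W=X_s+O(h)$ and, by (9), $V=-\frac12X_s''+O(h)$. In particular, $\|W\|>1$, so $\nabla f(W)=W-W/\|W\|$. Define

$$Y=W-\lambda_0\nabla f(W)-V=(1-\lambda_0)W+\lambda_0\frac{W}{\|W\|}-V.$$

Then $Y=X_s/\|X_s\|+\frac12X_s''+O(h)$ in the $C^1$ norm. Thus both $Y$ and $V$ equal $\frac12\omega+O(\varepsilon+h)$ in that norm.

For small $\varepsilon$ and $h$, it follows that $\|Y\|<1$, so $\nabla f(Y)=0$. Hence (10) holds, $U=V$ never vanishes, and (3) holds with $\varrho=1/2$. By (13),

$$\oint\langle Y,V'\rangle=\frac\pi4k_s^2\varepsilon^2s+O(h).$$

Fix $\varepsilon$ and then take $h$ small enough. The left side changes sign on $[-1,1]$, so it vanishes for some $s$, and Lemma 3 applies. □

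In Theorems 2 and 3, the function $g$ and the starting points depend on the parameters. We make no claim about typical starting points, or about non-quadratic functions on the real line.

## 5 Signal Recovery and Image Deblurring

The two applications in [7] are the LASSO problem and box-constrained least squares:

$$\min_{x\in\mathbb R^N}\tfrac12\|Kx-b\|^2+\nu\|x\|_1\quad(\nu>0),\qquad\min_{x\in[0,255]^N}\tfrac12\|Kx-b\|^2.$$

Both have solutions, and in both the smooth term is quadratic. Theorem 1 gives the following result.

**Corollary 3** *For either problem, any matrix $K$, any $\theta\in(0,1]$, $\mu\in(0,1)$, $\lambda_0>0$ and any constant inertia $\alpha\in[0,1)$, the method (IRFBSM) converges to a solution. With $\alpha_n=n/(n+3)$, it converges to a solution and $F(y_n)-\min F=O(1/n^2)$.*

For the values $(\theta,\mu,\alpha)=(1,0.9,0.1)$ used in [7, Sect. 5], the condition (1) would read $1/19>11/81$. The right side of (2) is $81/46$, which is smaller than $1+\mu^2=1.81$. So the conditions of [6,7,12] do not cover that experiment, while Corollary 3 proves its convergence.
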